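# Elicited preferences over losses and the limits of mixed-integer models for prospect stochastic dominance

Claude

*Autonomous unpublished manuscript*

**Keywords:** Decision analysis; Cumulative prospect theory; Stochastic dominance; Incomplete preference information; Mixed-integer representability

## Abstract

In a finite state-space, the prospects that dominate a benchmark for all S-shaped utility functions can be described by a mixed-integer linear program. We determine when such a description survives preference elicitation. The elicited statements are finitely many homogeneous linear inequalities on utility differences, assumed to be consistent with some strictly S-shaped function. Without probability weighting, an exact mixed-integer convex formulation exists for every benchmark if and only if the statements involving losses are redundant. A single rejected coin toss can therefore rule out formulations of every size. At tolerance $\varepsilon$, the number of integer variables needed is $\kappa\log_2(1/\varepsilon)+O(1)$ for the hardest benchmarks, where $\kappa$ is the largest rank of the loss coefficients of statements binding at a consistent strictly S-shaped function. Moreover, with the statements as part of the input, deciding whether a dominating long-only portfolio exists is complete for the existential theory of the reals. For an explicit family of statements, the lower bound and the hardness result also hold under inverse S-shaped probability weighting.

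## 1. Introduction

Stochastic dominance compares risky alternatives when the decision maker's (DM's) utility function is only known to belong to some class. For cumulative prospect theory (CPT; Tversky & Kahneman, 1992), the relevant class consists of S-shaped functions. It gives rise to Prospect Stochastic Dominance (PSD; Levy & Wiener, 1998) and, together with probability weighting, to Weighted Prospect Stochastic Dominance (PWSD; Baucells & Heukamp, 2006). Xu and Liesiö (2025) showed that in a finite state-space both criteria can be imposed exactly in a mixed-integer linear programming (MILP) model.

These models use only the shape of the utility function, although an analyst often knows more. The DM may, for instance, have rejected a gamble or reported a certainty equivalent. The closest work on such information is that of Armbruster and Delage (2015), who combine lottery comparisons with risk aversion, S-shape or prudence. For concave utility functions, their duality argument turns each comparison into one multiplier in a linear program. Elicited sets of S-shaped or CPT preferences are also studied by Zhang and Xu (2021), Chen et al. (2026) and Zhang et al. (2026). It is thus natural to expect that the MILP models for PSD can absorb elicited statements as well. To our knowledge, earlier work neither determines when this is possible nor gives lower bounds on the size of the resulting models.

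We settle this question for PSD, assuming that the statements are linear and consistent with some strictly S-shaped function. The answer is governed by an integer $\kappa$, which we call the loss rank of the statements.

1. Exact mixed-integer convex formulations exist for all benchmarks if and only if $\kappa=0$, that is, if and only if the statements involving losses are redundant (Corollary 1).
2. At tolerance $\varepsilon$, every fixed benchmark admits a MILP model with $\kappa\log_2(1/\varepsilon)+O(1)$ binary variables. For every such list of statements, some benchmark requires this many, even if general integer variables and arbitrary convex constraints are allowed (Theorems 3 and 4).
3. With the statements as part of the input, the existence of a dominating long-only portfolio is $\exists\mathbb R$-complete. With $k$ statements and rational data, the only dominating portfolio can have a weight of algebraic degree $2^k$ (Corollary 2).

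For an explicit family of statements, the negative results extend to PWSD (Theorem 5 and Corollary 2).

The starting point is an asymmetry in Theorem 1 of Xu and Liesiö (2025). Dominance over gains is checked at the outcomes of the benchmark, whereas dominance over losses is checked at the outcomes being optimized. Once statements are added, the latter outcomes are multiplied by dual variables. Our main construction shows that no reformulation removes these products, because the graph of $\kappa$ independent multiplications is an affine section of the set of dominating prospects.

The remaining tools are known. We use the parity argument behind the midpoint lemma of Lubin et al. (2022), together with an area estimate similar in spirit to those for triangulations of bilinear terms (Bärmann et al., 2023). The upper bound uses the standard binary expansion of one factor in a product (see, e.g., Beach et al., 2023).

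Section 2 defines the preference model and the loss rank. Section 3 studies the set of dominating prospects, and Section 4 derives the bounds on formulations. Section 5 treats portfolio selection, and Section 6 concludes.

## 2. Prospect stochastic dominance under elicited preference information

Outcomes lie in $[a,b]$, where $a<0\le b$, and the reference outcome is $0$. There are $n$ states with probabilities $p_1,\dots,p_n$. A prospect $X$ and the benchmark $Y$ are identified with their outcome vectors $x,y\in[a,b]^n$, and $F_X,F_Y$ are their distribution functions.

Let $U^S$ consist of the non-decreasing functions $u$ on $[a,b]$ that are convex on $[a,0]$, concave on $[0,b]$, and satisfy $u(0)=0$. We call $u$ *strictly S-shaped* if the monotonicity, convexity and concavity are all strict.

The outcomes used in the elicitation, together with $a$, $0$ and $b$, form a grid $Z=\{z_0<\dots<z_q\}$. Each segment $I_\sigma=[z_{\sigma-1},z_\sigma]$ is either a *loss segment*, contained in $[a,0]$, or a *gain segment*, contained in $[0,b]$. Write $\delta_\sigma(u)=u(z_\sigma)-u(z_{\sigma-1})$. A matrix $A\in\mathbb R^{k\times q}$ specifies the *statements*

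$$L_j(u)=\sum_{\sigma=1}^q A_{j\sigma}\,\delta_\sigma(u)\ge 0,\qquad j=1,\dots,k, \tag{1}$$

and $U(A)$ denotes the set of $u\in U^S$ satisfying them. Any expected utility comparison of two finite lotteries has this form. So do the comparisons of utility differences obtained with the tradeoff method (Wakker & Deneffe, 1996). An indifference is a pair of opposite statements.

**Definition 1.** We write $X\succeq_A Y$ if $\mathbb E[u(X)]\ge\mathbb E[u(Y)]$ for all $u\in U(A)$.

Without statements this relation is PSD. For a fixed benchmark and $\varepsilon\ge0$, let

$$D=\{x\in[a,b]^n\mid X\succeq_A Y\},$$

$$D_\varepsilon=\{x\in[a,b]^n\mid \mathbb E[u(X)]\ge\mathbb E[u(Y)]-\varepsilon\ \text{ for all 1-Lipschitz }u\in U(A)\}.$$

In particular, $D_\varepsilon$ contains every prospect that dominates the benchmark after a sure payment of $\varepsilon$.

**Definition 2.** An *$\varepsilon$-formulation with $d$ integer variables* is a convex set $Q\subseteq\mathbb R^{n+n'+d}$, for some $n'$, such that

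$$D\subseteq\{x\mid (x,v,\zeta)\in Q\text{ for some }v\in\mathbb R^{n'},\ \zeta\in\mathbb Z^d\}\subseteq D_\varepsilon. \tag{2}$$

It is *exact* if the middle set equals $D$.

Neither the number of continuous variables nor the description of $Q$ is restricted. The definition thus covers mixed-integer linear, conic and semidefinite models of any size.

We call $A$ *non-degenerate* if $U(A)$ contains a strictly S-shaped function. This holds, for example, whenever the answers agree with the power value function of Tversky and Kahneman (1992) with exponents in $(0,1)$. Indifferences are permitted. Statement $j$ *involves losses* if $A_{j\sigma}\ne0$ for some loss segment. Let $J(u)=\{j\mid L_j(u)=0\}$, and let $A^-_J$ be the submatrix with rows in $J$ and the columns of the loss segments.

**Definition 3.** The *loss rank* of a non-degenerate $A$ is

$$\kappa=\max\{\operatorname{rank}A^-_{J(u)}\mid u\in U(A)\text{ is strictly S-shaped}\}.$$

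If all answers are indifferences, then $\kappa$ is simply the rank of the loss columns of $A$. The following proposition identifies the case $\kappa=0$. Proofs are collected in Appendix A.

**Proposition 1.** *Let $A$ be non-degenerate. Then $\kappa=0$ if and only if deleting all statements that involve losses leaves $U(A)$ unchanged.*

## 3. The set of dominating prospects in discrete state-space

For $t\in[a,b]$, let $\varphi_t(\xi)$ be the point nearest to $\xi$ in the interval with endpoints $0$ and $t$. These ramp functions belong to $U^S$. Define

$$\Delta(t)=\sum_{i=1}^n p_i\big[\varphi_t(x_i)-\varphi_t(y_i)\big],\qquad G_j(t)=L_j(\varphi_t),\qquad G_\mu=\sum_{j=1}^k\mu_jG_j. \tag{3}$$

Thus $\Delta(t)$ is the integral of $F_Y-F_X$ over the interval between $0$ and $t$, and PSD amounts to $\Delta\ge0$.

**Theorem 1.** *(i) $X\succeq_A Y$ if and only if some $\mu\in\mathbb R^k_+$ satisfies $\Delta\ge G_\mu$ on $[a,b]$. This inequality is equivalent to*

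$$\Delta(t)\ge G_\mu(t)\quad\text{for all }t\in Z\cup\{y_1,\dots,y_n\}, \tag{4}$$

$$\Delta(x_i)\ge G_\mu(x_i)\quad\text{for all }i\text{ with }x_i<0. \tag{5}$$

*(ii) If $\mu\ge0$ satisfies (4) and violates (5) by at most $\varepsilon$, then $x\in D_\varepsilon$.*

*(iii) If $A$ is non-degenerate, then $\mu$ in (i) can be chosen to vanish outside $J(u)$ for some strictly S-shaped $u\in U(A)$.*

Part (i) combines the multipliers of Armbruster and Delage (2015) with the test points of Xu and Liesiö (2025). Condition (5) contains products of $\mu$ and $x_i$. The next result shows that they already matter when the DM has only rejected one coin toss.

**Proposition 2.** *Let the states be equally likely, and let the only statement be $u(-\ell)+u(g)\le0$, where $\ell,g>0$. Suppose the benchmark has outcomes $y_2\le-\ell<y_1<0<y_3$. Then, for $\xi\in[|y_1|,\ell]$ and $\omega\in[0,y_3]$,*

$$(0,\,-\xi,\,y_3-\omega,\,y_4,\dots,y_n)\in D\iff \xi\omega\le|y_1|\min\{y_3,g\}. \tag{6}$$

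*Consequently, $D$ has no exact formulation.*

To illustrate, suppose the DM rejects even odds of losing 100 and winning 200, and let $y=(-50,-100,100)$. For $\xi\in[50,100]$ and $\omega\in[0,100]$, the prospect $(0,-\xi,100-\omega)$ dominates exactly when $\xi\omega\le5000$. The condition on the benchmark is mild. It asks for one gain, one loss smaller than the stake and one loss at least as large.

To treat arbitrary statements, we use a block of nine states that carries out one multiplication inside a loss segment. For $s,\tau,h\in[-\frac1{32},\frac1{32}]$, let

$$\begin{aligned}\hat y&=(2,2,2,6,6,6,10,10,10),\\ \hat x&=(0,\ 2+4s-\tau+h,\ 4+\tau,\ 4+\tau,\ 6+4s-2h,\ 8-\tau,\ 8-\tau,\ 10+4s+\tau+h,\ 12).\end{aligned} \tag{7}$$

For a function $v$ on $[0,12]$ and for $t\in[0,12]$, put

$$R(v)=\sum_{i=1}^9[v(\hat x_i)-v(\hat y_i)]-s\,[v(12)-v(0)],\qquad \rho(t)=R\big((t-\cdot)^+\big).$$

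**Lemma 1.** *The block (7) has the following properties.*

*(i) $R$ vanishes on affine functions.*

*(ii) $\rho(4+\tau)=s\tau-h$ and $\rho(8-\tau)=h-s\tau$.*

*(iii) If $h=s\tau$, then $R(v)\ge0$ for every convex $v$.*

*(iv) For every $t$, the numbers $|\{i\mid\hat x_i\le t\}|$ and $|\{i\mid\hat y_i\le t\}|$ differ by at most two.*

The outcomes in (7) are affine in $(s,\tau,h)$, yet $R$ is non-negative on all convex functions exactly when $h=s\tau$. We place one block in each loss segment and a simpler block in each gain segment. Their parameters $s$ are chosen so that the subtracted terms add up to a non-negative combination of binding statements. This gives the main structural result.

**Theorem 2.** *Let $A$ be non-degenerate with $\kappa\ge1$. There are a benchmark on $n\le9q$ equally likely states, a constant $C>0$ and an affine map $\Phi:[-1,1]^{3\kappa}\to[a,b]^n$ such that, for all $\alpha,\beta,\gamma\in[-1,1]^\kappa$ and $\varepsilon\ge0$:*

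*(i) if $\gamma_l=\alpha_l\beta_l$ for all $l$, then $\Phi(\alpha,\beta,\gamma)\in D$;*

*(ii) if $\Phi(\alpha,\beta,\gamma)\in D_\varepsilon$, then $|\gamma_l-\alpha_l\beta_l|\le C\varepsilon$ for all $l$.*

## 4. Limits of optimization models

### 4.1. The number of integer variables

Theorem 2 forces every formulation to approximate $\kappa$ independent products, which yields the following lower bound.

**Theorem 3.** *Let $A$ be non-degenerate with $\kappa\ge1$, and take the benchmark and the constant $C$ of Theorem 2. For every $\varepsilon>0$, each $\varepsilon$-formulation has at least*

$$\kappa\log_2\frac{1}{4C\varepsilon}$$

*integer variables. In particular, there is no exact formulation.*

The coefficient $\kappa$ is optimal. By Theorem 1(iii), it suffices to consider multipliers for which the restriction of $G_\mu$ to losses lies in one of finitely many spaces of dimension at most $\kappa$. Only $\kappa$ numbers then need a binary expansion, however many states there are.

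**Theorem 4.** *Let $A$ be non-degenerate, and fix any state probabilities and any benchmark. For $0<\varepsilon\le\frac12$, there is a MILP $\varepsilon$-formulation with at most $\kappa\log_2(1/\varepsilon)+O(1)$ binary variables and $O(\log(1/\varepsilon))$ continuous variables and constraints. The implied constants depend on the fixed data. If $\kappa=0$, there is an exact MILP formulation.*

Theorems 3 and 4 and Proposition 1 give the following classification.

**Corollary 1.** *For non-degenerate $A$, the following are equivalent:*

*(i) $D$ has an exact MILP formulation for every finite state-space and benchmark;*

*(ii) $D$ has an exact mixed-integer convex formulation for every benchmark on at most $9q$ equally likely states;*

*(iii) deleting all statements that involve losses leaves $U(A)$ unchanged.*

### 4.2. Incorporating probability weighting

Following Xu and Liesiö (2025), let $W^c$ consist of the strictly increasing functions $w:[0,1]\to[0,1]$ with $w(0)=0$ and $w(1)=1$ that are convex on $[c,1]$. The CPT value of $X$ is

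$$V(X)=\int_a^0u(t)\,d[w^-(F_X(t))]+\int_0^bu(t)\,d[-w^+(1-F_X(t))].$$

Let $D^W$ be the set of $x\in[a,b]^n$ such that $V(X)\ge V(Y)$ for all $u\in U(A)$, $w^-\in W^{c^-}$ and $w^+\in W^{c^+}$. Here the statements restrict $u$ alone. Without statements this criterion is PWSD. Since linear weighting is allowed, $D^W\subseteq D$.

For $k\ge1$, take $[a,b]=[-(k+1),0]$ with the integer grid, and let $A^k$ consist of the statements

$$L_j(u)=\delta_{j+1}(u)-(j+1)\,\delta_1(u)\ge0,\qquad j=1,\dots,k. \tag{8}$$

They say that sensitivity to losses diminishes at least at a given rate. The strictly increasing and strictly convex function $u^*(t)=t(t+2k+3)/2$ has $\delta_\sigma(u^*)=\sigma$, so all statements bind at $u^*$. Hence $A^k$ is non-degenerate with loss rank $k$.

**Theorem 5.** *Fix $c^-\in[0,1)$ and $c^+\in[0,1]$, and let $A=A^k$. There are a benchmark on $O(k^2)$ equally likely states, a constant $C>0$ and an affine map $\Phi$ that satisfy (i) and (ii) of Theorem 2 with $\kappa=k$ and with $D^W$ in place of $D$. The benchmark and $\Phi$ are rational and computable in time polynomial in $k$. The conclusions of Theorem 3 hold for this benchmark with $D^W$ in place of $D$ in Definition 2.*

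The proof adds states so that $F_X$ and $F_Y$ cross only once, within the range where $w^-$ is convex. Weighting then cannot reverse the comparison. The case $k=1$ shows that one statement suffices to rule out exact formulations of PWSD.

## 5. Application to portfolio optimization

Consider base assets $X_1,\dots,X_m$ and long-only weights in $\Lambda=\{\lambda\in\mathbb R^m_+\mid\sum_e\lambda_e=1\}$. A model for this problem only has to describe the dominating portfolios, which might be easier than describing all of $D$. The next result shows that the products remain.

**Theorem 6.** *Take $A$ and $Y$ as in Theorem 2 or Theorem 5, and let $\alpha_l,\beta_l,\gamma_l$, $l=1,\dots,\kappa$, be any affine functions on $\Lambda$. There are base assets for which the set of dominating portfolios is*

$$\{\lambda\in\Lambda\mid\gamma_l(\lambda)=\alpha_l(\lambda)\beta_l(\lambda),\ l=1,\dots,\kappa\}. \tag{9}$$

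*In the setting of Theorem 5, this holds both with and without probability weighting.*

Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to deciding existential sentences about polynomial inequalities over the reals. It contains NP.

**Corollary 2.** *Fix $c^-\in[0,1)$ and $c^+\in[0,1]$.*

*(i) For every $k\ge1$, there is a rational instance with $k$ statements and $k+1$ assets that has exactly one dominating portfolio, with or without weighting. One weight of this portfolio has algebraic degree $2^k$.*

*(ii) Given rational statements, state probabilities, assets and benchmark, deciding whether some $\lambda\in\Lambda$ satisfies $\sum_e\lambda_eX_e\succeq_AY$ is $\exists\mathbb R$-complete. The weighted problem is $\exists\mathbb R$-hard. Hardness holds for equally likely states and statements of the form (8).*

Without statements, the PSD problem is in NP by the MILP model of Xu and Liesiö (2025). With statements, it has no polynomial-time reduction to MILP feasibility unless $\mathrm{NP}=\exists\mathbb R$.

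## 6. Discussion and conclusions

For non-degenerate linear statements, exact MILP models of PSD extend to information about gains and no further. Any non-redundant information involving losses rules out exact mixed-integer convex models for some benchmarks. One must then work with the bilinear conditions (4)–(5) or accept a tolerance. In the latter case, each additional bit of accuracy asymptotically costs $\kappa$ integer variables in the worst case.

The bounds are sharp in their dependence on $\varepsilon$. We have not optimized the additive constant in Theorem 4, which can be large. Under probability weighting, we have proved lower bounds only for the family (8). A classification of all statements in that setting remains open, as does the treatment of degenerate statements.

## Appendix A. Proofs

We use two elementary facts throughout. First, $\varphi_t(\xi)=\varphi_\xi(t)$. Hence $\Delta=\sum_ip_i(\varphi_{x_i}-\varphi_{y_i})$. Each $G_j$ vanishes at $0$ and is affine on every segment, with slope $-A_{j\sigma}$ on a loss segment $I_\sigma$.

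Second, let $u\in U^S$ and let $T$ be a finite set with $Z\subseteq T\subseteq[a,b]$. The piecewise linear interpolant of $u$ on $T$ equals $\sum_{t\in T\setminus\{0\}}\nu_t\varphi_t$. Here $\nu_t\ge0$ is the absolute change of slope at $t$, with the slope taken to be zero outside $[a,b]$. All $\nu_t$ are positive if $u$ is strictly S-shaped, and $\sum_{t<0}\nu_t\le1$ if $u$ is 1-Lipschitz. We have

$$L_j(u)=\sum_t\nu_tG_j(t),\qquad \mathbb E[u(X)]-\mathbb E[u(Y)]=\sum_t\nu_t\Delta(t), \tag{A.1}$$

where the second identity requires $T$ to contain all outcomes of $X$ and $Y$.

**Proof of Proposition 1.** Suppose the deletion enlarges $U(A)$, and let $u'$ be one of the added functions. Take a strictly S-shaped $u^\circ\in U(A)$ and the largest $\theta\in[0,1]$ for which $u=(1-\theta)u^\circ+\theta u'$ lies in $U(A)$. Then $\theta<1$, so $u$ is strictly S-shaped. Some statement violated by $u'$ binds at $u$. This statement involves losses, so $\kappa\ge1$.

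Conversely, suppose statement $j$ involves losses and binds at a strictly S-shaped $u\in U(A)$. Then $G_j(z)\ne0$ for some negative $z\in Z$. In the interpolant of $u$ on $Z$, change $\nu_z>0$ slightly in the direction that makes $L_j$ negative. The resulting function lies in $U^S\setminus U(A)$. Its increments on gain segments are unchanged, so it satisfies every statement that does not involve losses. □

**Proof of Theorem 1.** Let $T$ consist of $Z$ and all outcomes of $X$ and $Y$. Between consecutive points tested in (4)–(5), the function $\Delta-G_\mu$ is affine on the loss side and concave on the gain side. This proves the equivalence of $\Delta\ge G_\mu$ with (4)–(5).

Under the assumption of (ii), the same observation gives $\Delta-G_\mu\ge-\varepsilon$ on $[a,0]$ and $\Delta-G_\mu\ge0$ on $[0,b]$. By (A.1), every $u\in U(A)$ then satisfies

$$\mathbb E[u(X)]-\mathbb E[u(Y)]\ge\sum_j\mu_jL_j(u)-\varepsilon\sum_{t<0}\nu_t\ge-\varepsilon\sum_{t<0}\nu_t.$$

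This proves (ii) and, with $\varepsilon=0$, the 'if' part of (i).

Now let $X\succeq_AY$. Every $\nu\in\mathbb R^T_+$ with $\sum_t\nu_tG_j(t)\ge0$ for all $j$ defines a function $\sum_t\nu_t\varphi_t$ in $U(A)$, and so satisfies $\sum_t\nu_t\Delta(t)\ge0$. Farkas' lemma gives $\mu\ge0$ with $\Delta\ge G_\mu$ on $T$. Thus (4)–(5) hold, which completes (i).

For (iii), take a strictly S-shaped $u^\circ\in U(A)$ and consider

$$\min\Big\{\sum_j\mu'_jL_j(u^\circ)\ \Big|\ \mu'\ge0,\ G_{\mu'}(z)\le G_\mu(z)\text{ for all }z\in Z\Big\}.$$

This linear program is feasible and bounded below by zero, so it has an optimal solution $\mu'$. Both $G_{\mu'}$ and $G_\mu$ are affine on segments, so $G_{\mu'}\le G_\mu\le\Delta$ on $[a,b]$. By duality, there is $\pi\in\mathbb R^Z_+$ such that

$$L_j(u^\circ)+\sum_z\pi_zG_j(z)\ge0\quad\text{for all }j,$$

with equality whenever $\mu'_j>0$. The left-hand side is $L_j(u)$ for the strictly S-shaped function $u=u^\circ+\sum_z\pi_z\varphi_z$. Hence $u\in U(A)$, and $\mu'$ vanishes outside $J(u)$. □

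**Proof of Proposition 2.** For $t>0$ in the respective domains, we have $G_1(-t)=\min\{t,\ell\}$ and $G_1(t)=-\min\{t,g\}$. Moreover,

$$n\Delta(-t)=\min\{t,|y_1|\}+\min\{t,|y_2|\}-\min\{t,\xi\},$$

$$n\Delta(t)=\min\{t,y_3-\omega\}-\min\{t,y_3\}.$$

The ratio $n\Delta(-t)/\min\{t,\ell\}$ equals $1$ on $(0,|y_1|]$, equals $|y_1|/t$ on $[|y_1|,\xi]$, and equals $1-(\xi-|y_1|)/t$ on $[\xi,\ell]$. It is non-decreasing beyond $\ell$. Its minimum is therefore $|y_1|/\xi$.

The ratio $-n\Delta(t)/\min\{t,g\}$ is non-decreasing up to $y_3$ and non-increasing afterwards. Its maximum is $\omega/\min\{y_3,g\}$. By Theorem 1(i), dominance holds exactly when some $\mu$ satisfies $\omega/\min\{y_3,g\}\le n\mu\le|y_1|/\xi$. This is (6).

Infinitely many admissible pairs $(\xi,\omega)$ satisfy (6) with equality, and the midpoint of any two of them violates it. In an exact formulation, two of these points would have feasible solutions whose integer vectors agree modulo 2. The midpoint of those solutions would be feasible, which is a contradiction. □

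**Proof of Lemma 1.** Part (i) follows from $\sum_i\hat x_i=54+12s$ and $\sum_i\hat y_i=54$. Next,

$$\rho(t)=\sum_i(t-\hat x_i)^+-\sum_i(t-\hat y_i)^++st.$$

Substitution gives (ii):

$$\rho(4+\tau)=(4+\tau)+(2+2\tau-4s-h)-3(2+\tau)+s(4+\tau)=s\tau-h,$$

$$\begin{aligned}\rho(8-\tau)={}&(8-\tau)+(6-4s-h)+2(4-2\tau)+(2-\tau-4s+2h)\\&-3(6-\tau)-3(2-\tau)+s(8-\tau)=h-s\tau.\end{aligned}$$

For (iii), note that $\rho$ is concave between consecutive entries of $\hat x$. If $h=s\tau$, it vanishes at $0$, $4+\tau$, $8-\tau$ and $12$. The three other entries lie within $6/32$ of $2$, $6$ and $10$. When $s=\tau=h=0$, the value $\rho(t)$ is the distance from $t$ to $\{0,4,8,12\}$. In general, the entries of $\hat x$ move by at most $22/32$ in total, and $|st|\le12/32$. Hence $\rho\ge2-(6+22+12)/32>0$ at those three entries, and $\rho\ge0$ on $[0,12]$.

On the finite set of entries of $\hat x$ and $\hat y$, a convex function agrees with an affine function plus a non-negative combination of functions $(t-\cdot)^+$. Together with (i), this proves (iii).

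Finally, both vectors are sorted and satisfy $\hat x_i\le\hat y_{i+2}$ and $\hat y_i\le\hat x_{i+2}$ for $i\le7$. This gives (iv). □

**Proof of Theorem 2.** *Parameters.* Let $u^*$ attain the maximum in Definition 3. After renumbering, statements $1,\dots,\kappa$ bind at $u^*$, and there are loss segments $\sigma_1,\dots,\sigma_\kappa$ for which $(A_{j\sigma_l})_{j,l\le\kappa}$ is invertible. For $\mu\in\mathbb R^\kappa$, put $s_\sigma(\mu)=\sum_{j\le\kappa}\mu_jA_{j\sigma}$.

Choose $\mu^\circ$ with positive entries and with $|s_\sigma(\mu^\circ)|<1/32$ for all $\sigma$. Write $s^\circ_l=s_{\sigma_l}(\mu^\circ)$. The equations

$$s_{\sigma_l}(\mu(\alpha))=s^\circ_l+\theta\alpha_l,\qquad l=1,\dots,\kappa,$$

define an affine map $\mu(\alpha)$. Fix $\theta>0$ so small that $\mu(\alpha)\ge0$ and $|s_\sigma(\mu(\alpha))|\le1/32$ for all $\sigma$ and all $\alpha\in[-1,1]^\kappa$.

*States.* Each segment $I_\sigma$ receives a block of states with parameter $s=s_\sigma(\mu(\alpha))$.

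A loss segment receives the nine states (7), transferred by the increasing affine map from $[0,12]$ onto $I_\sigma$. For $\sigma=\sigma_l$, we take

$$\tau=\frac{\beta_l}{32},\qquad h=\frac{s_l^\circ\beta_l+\theta\gamma_l}{32},\qquad\text{so that}\qquad h-s\tau=\frac{\theta}{32}(\gamma_l-\alpha_l\beta_l). \tag{A.2}$$

These values are admissible because $|s_l^\circ|+\theta\le1/32$. For the other loss segments, we take $\tau=h=0$.

A gain segment receives two states. The benchmark outcomes are $z_{\sigma-1}$ and $z_\sigma$, and both outcomes of $X$ equal $\frac{1-s}2z_{\sigma-1}+\frac{1+s}2z_\sigma$.

All states are equally likely. This defines a fixed benchmark and an affine map $x=\Phi(\alpha,\beta,\gamma)$.

Let $R_\sigma(u)$ be the sum of $u(x_i)-u(y_i)$ over block $\sigma$, minus $s_\sigma(\mu(\alpha))\delta_\sigma(u)$. Summing over the blocks gives

$$n\big(\mathbb E[u(X)]-\mathbb E[u(Y)]\big)=\sum_{j\le\kappa}\mu_j(\alpha)L_j(u)+\sum_\sigma R_\sigma(u). \tag{A.3}$$

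On a loss segment, $R_\sigma$ is the functional of Lemma 1. On a gain segment with common outcome $x_i$, it equals $2u(x_i)-(1-s)u(z_{\sigma-1})-(1+s)u(z_\sigma)$, which is non-negative by concavity. In both cases, $R_\sigma(u)=0$ if $u$ is affine on $I_\sigma$.

*Part (i).* By (A.2), we have $h=s\tau$ in every loss block. For $u\in U(A)$, all terms on the right of (A.3) are then non-negative.

*Part (ii).* Let $\bar u=\sum_z\nu_z\varphi_z$ be the interpolant of $u^*$ on $Z$, scaled to be $\frac12$-Lipschitz. All $\nu_z$ are positive. Choose $\eta>0$ such that $12\eta/|I_\sigma|\le\min\{\frac12,\min_z\nu_z\}$ for every $\sigma$.

Fix $l$. By Lemma 1(ii), block $\sigma_l$ has a point $t\in\{4+\tau,8-\tau\}$ with $\rho(t)=-|h-s\tau|$. The function

$$\xi\mapsto(t-\xi)^+-t(12-\xi)/12$$

is convex and 1-Lipschitz on $[0,12]$, and it vanishes at both endpoints. Transfer it to $I_{\sigma_l}$, extend it by zero, and call the result $\psi$.

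Set $u=\bar u+\eta\psi$. The perturbation changes slopes by at most $\min\{\frac12,\min_z\nu_z\}$, and only on $I_{\sigma_l}$. Thus $u$ is 1-Lipschitz and remains convex and non-decreasing on $[a,0]$. It agrees with $\bar u$ on $Z$ and on $[0,b]$. Hence $u\in U(A)$, and $L_j(u)=0$ for $j\le\kappa$. Since $u$ is affine on all other segments, (A.2) and (A.3) give

$$n\big(\mathbb E[u(X)]-\mathbb E[u(Y)]\big)=\eta\rho(t)=-\frac{\eta\theta}{32}\,|\gamma_l-\alpha_l\beta_l|.$$

Part (ii) follows with $C=32n/(\eta\theta)$. □

**Proof of Theorem 3.** Consider an $\varepsilon$-formulation with $d$ integer variables. For each $(\alpha,\beta)\in[-1,1]^{2\kappa}$, choose a feasible solution with $x=\Phi(\alpha,\beta,\gamma)$, where $\gamma_l=\alpha_l\beta_l$. Such a solution exists by Theorem 2(i). The integer vectors of these solutions, taken modulo 2, divide the cube into at most $2^d$ classes.

If $(\alpha,\beta)$ and $(\alpha',\beta')$ belong to one class, the midpoint of their solutions is feasible. Its outcome vector is $\Phi(\bar\alpha,\bar\beta,\bar\gamma)$, where bars denote averages, and

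$$\bar\gamma_l-\bar\alpha_l\bar\beta_l=\tfrac14(\alpha_l-\alpha'_l)(\beta_l-\beta'_l).$$

Theorem 2(ii) therefore gives

$$|\alpha_l-\alpha'_l|\,|\beta_l-\beta'_l|\le4C\varepsilon\quad\text{for all }l. \tag{A.4}$$

Let $E_l$ be the closure of the projection of a non-empty class onto the $(\alpha_l,\beta_l)$-plane. Its points also satisfy (A.4). Let $H$ be its width in the $\alpha_l$-direction. If $H=0$, its area is zero. Otherwise, each point in its right half is at horizontal distance at least $H/2$ from a fixed leftmost point, and hence at vertical distance at most $8C\varepsilon/H$ from that point. The right half thus lies in a rectangle of area $8C\varepsilon$, and the same holds for the left half.

Consequently, each class lies in a compact set $E_1\times\dots\times E_\kappa$ of volume at most $(16C\varepsilon)^\kappa$. These sets cover the cube, so $2^d(16C\varepsilon)^\kappa\ge4^\kappa$. This is the stated bound. An exact formulation would have to satisfy it for every $\varepsilon>0$, which is impossible. □

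**Proof of Theorem 4.** Let $\mathcal J$ be the finite family of sets $J(u)$ with $u\in U(A)$ strictly S-shaped. Fix $J=J(u)\in\mathcal J$. The restrictions of $G_j$, $j\in J$, to $[a,0]$ span a space of dimension $\operatorname{rank}A^-_J\le\kappa$. Choose a basis $(g_l)$ of this space. For $\mu$ supported on $J$, write $G_\mu=\sum_l\omega_l(\mu)g_l$ on $[a,0]$, where each $\omega_l$ is linear.

*Bounds.* Suppose such a $\mu\ge0$ satisfies (4) for some $x\in[a,b]^n$. Then $G_\mu(z)\le b-a$ for all $z\in Z$. The positive coefficients $\nu_z$ of the interpolant of $u$ on $Z$ also satisfy

$$\sum_z\nu_zG_\mu(z)=\sum_j\mu_jL_j(u)=0.$$

Hence the values $G_\mu(z)$ are bounded from below as well. There is therefore a constant $B\ge1$, common to all $J\in\mathcal J$, with $|\omega_l(\mu)|\le B$ and $|g_l|\le B$.

*Rounding.* Let $N$ be the least positive integer with $2\kappa B^22^{-N}\le\varepsilon/2$. Introduce $\kappa N$ binary variables $\zeta_{le}$, and put

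$$\hat\omega_l=-B+2B\sum_{e=1}^N2^{-e}\zeta_{le},\qquad \xi_i=\min\{x_i,0\}.$$

For each $J$, consider the system in $x\in[a,b]^n$, $\zeta$ and $\mu\ge0$ supported on $J$ that consists of (4) and

$$0\le\omega_l(\mu)-\hat\omega_l\le2B\,2^{-N}\ \text{ for all }l,\qquad \Delta(\xi_i)\ge\sum_l\hat\omega_l\,g_l(\xi_i)-\frac\varepsilon2\ \text{ for all }i. \tag{A.5}$$

Replacing $\omega(\mu)$ by $\hat\omega$ changes $G_\mu(\xi_i)$ by at most $\varepsilon/2$. By Theorem 1(iii), every $x\in D$ is therefore feasible for one of these systems. Conversely, a feasible solution violates (5) by at most $\varepsilon$, so $x\in D_\varepsilon$ by Theorem 1(ii).

*Linearization.* The hyperplanes $x_i=x_{i'}$ for $i\neq i'$, and $x_i=t$ for $t\in Z\cup\{y_1,\dots,y_n\}$, divide $[a,b]^n$ into finitely many polytopes. On each of them, the quantities $\Delta(t)$ in (4), $\Delta(\xi_i)$ and $g_l(\xi_i)$ are affine in $x$. Each product $\zeta_{le}g_l(\xi_i)$ has one binary factor and one bounded factor, so four linear inequalities express it exactly.

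We obtain a linear system of size $O(N)$ for each pair of a set $J$ and a polytope. Give each system its own auxiliary continuous variables, but let all systems share $x$ and $\zeta$. Select one system by additional binary variables, and relax the inequalities of the others by a large constant. A finite constant suffices, because $x$ and $\zeta$ are bounded and the auxiliary variables of unselected systems can be set to zero.

The number of systems is independent of $\varepsilon$, and $N\le\log_2(1/\varepsilon)+O(1)$. This gives the stated size. If $\kappa=0$, all bases are empty. Omitting the term $\varepsilon/2$ from (A.5) then gives an exact formulation. □

**Proof of Theorem 5.** Let $K=\sum_{j=1}^k(j+1)\ge2$ and $\theta=1/(64K)$. Apply the construction of Theorem 2 with $\sigma_l=l+1$ and $\mu_l(\alpha)=\theta(1+\alpha_l)\ge0$. Then $s_{l+1}=\mu_l$ and $s_1=-\sum_j(j+1)\mu_j$, so $|s_\sigma|\le1/32$ as required.

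Add the following states, whose outcomes do not depend on the parameters.

- For each $\sigma\ge2$, add two states with $(x_i,y_i)=(z_\sigma,z_{\sigma-1})$.
- Add $2K$ states with $(x_i,y_i)=(z_0,z_1)$.
- Add enough states with $x_i=y_i=a$ that they form a fraction greater than $c^-$ of all states.

For fixed $c^-<1$, this requires $O(k^2)$ states. All data are rational and computable in polynomial time. The new states add $2\sum_jL_j(u)$ to the right-hand side of (A.3). This term is non-negative on $U(A)$ and vanishes at the test functions used for part (ii). Both parts of Theorem 2 thus remain valid, with the new $n$ in the constant $C$.

It remains to show that $x=\Phi(\alpha,\beta,\gamma)\in D$ implies $x\in D^W$. Let $t\in[z_{\sigma-1},z_\sigma)$. Among the original blocks, only block $\sigma$ contributes to $n(F_Y(t)-F_X(t))$, and its contribution lies in $[-2,2]$ by Lemma 1(iv). The new states contribute $-2K$ if $\sigma=1$, and $2$ otherwise. With $\bar p=F_X(z_1)\in(c^-,1)$, we obtain

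$$c^-<F_Y(t)\le F_X(t)\le\bar p\ \text{ on }[a,z_1),\qquad \bar p\le F_X(t)\le F_Y(t)\ \text{ on }[z_1,0).$$

Let $w^-\in W^{c^-}$, and let $\chi\ge0$ be a subgradient at $\bar p$ of its restriction to $[c^-,1]$. Chords to the left of $\bar p$ have slope at most $\chi$, and chords to the right have slope at least $\chi$. Hence

$$w^-(F_Y(t))-w^-(F_X(t))\ge\chi\,\big(F_Y(t)-F_X(t)\big)\quad\text{for all }t\in[a,0).$$

List the outcomes of both prospects as $a=t_1<\dots<t_M=0$. There are no gains, so summation by parts gives, for every $u\in U(A)$,

$$\begin{aligned}V(X)-V(Y)&=\sum_{e<M}\big[w^-(F_Y(t_e))-w^-(F_X(t_e))\big]\big[u(t_{e+1})-u(t_e)\big]\\&\ge\chi\,\big(\mathbb E[u(X)]-\mathbb E[u(Y)]\big)\ge0.\end{aligned}$$

Thus $x\in D^W$. The proof of Theorem 3 uses only properties (i) and (ii) of $\Phi$, so it applies unchanged. □

**Proof of Theorem 6.** Divide all $\alpha_l$ and $\beta_l$ by a large integer $M$, and all $\gamma_l$ by $M^2$, so that they map $\Lambda$ into $[-1,1]$. This does not change (9). Let the outcome vector of asset $e$ be the value of $\Phi(\alpha(\lambda),\beta(\lambda),\gamma(\lambda))$ at the $e$th vertex of $\Lambda$. All maps are affine, so this expression is the outcome vector of portfolio $\lambda$ for every $\lambda\in\Lambda$. The claim follows from properties (i) and (ii) with $\varepsilon=0$, since $D^W\subseteq D\subseteq D_0$. □

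**Proof of Corollary 2.** For (i), apply Theorem 6 to $A^k$ with $m=k+1$. Put $\xi_l=k\lambda_l$ for $l\le k$, and impose

$$\xi_l^2=\xi_{l+1}\quad(l<k),\qquad \xi_k^2=\tfrac12.$$

The unique non-negative solution has all $\xi_l<1$, so it determines a unique $\lambda\in\Lambda$. The number $1/\xi_1$ is a root of $t^{2^k}-2$, which is irreducible over the rationals by Eisenstein's criterion.

For (ii), membership in $\exists\mathbb R$ follows from (4)–(5) with unknowns $\lambda$ and $\mu$. These conditions contain polynomially many minima and maxima, each of which can be expressed with a new variable and a disjunction.

For hardness, we use the following theorem of Abrahamsen et al. (2022). It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_l$ and $\xi_i\xi_j=1$ has a solution in $[\frac12,2]^N$.

Given such a system, take $m=2N$. Substitute $\xi_i=\frac12+\frac32N\lambda_i$, and add the equations $\lambda_i+\lambda_{N+i}=1/N$ for $i\le N$. The new system has a solution in $\Lambda$ exactly when the original one has a solution in $[\frac12,2]^N$. Each equation has the form in (9), with $\alpha_l=\beta_l=0$ for the linear ones. Let $k$ be the number of equations. Theorems 5 and 6 construct, in polynomial time, an instance with statements $A^k$ whose dominating portfolios are exactly these solutions, with or without weighting. □
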